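\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\biboptions{sort&compress}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bof}{\bm{f}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\rn}{\rho^{\mathrm{n}}}

\begin{document}

\begin{frontmatter}

\title{An Invariant-Rectangle Analysis of Closed-Form Control under
Conflicting Time-Varying Hard and Soft Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained analysis of the controller of
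Mehdifar, Bechlioulis and Dimarogonas for uncertain MIMO nonlinear systems
with conflicting hard and soft constraints. One inequality and one invariant
rectangle replace the study of switching modes in the proof of their main
theorem. Under their assumptions, we obtain global existence, forward
invariance for all time, and boundedness of all closed-loop signals on
bounded time intervals. The same argument gives boundedness on $[0,\infty)$
when three of the assumptions hold uniformly in time, which is automatic for
time-invariant or jointly periodic constraints and kinematics. The original
statement omits this proviso, and is false without it: if any one of the
three uniformity conditions is dropped, the control input can be unbounded.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Feedback systems are often required to respect safety and performance
specifications although their dynamics are poorly known. Funnel control
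\cite{IRS,BIR} and prescribed performance control \cite{BR08,BR14} achieve
this with closed-form laws whose gain diverges at the boundary of the
admissible set. Both are closely related to control barrier functions
\cite{Ames,Lanza}. With a single barrier, their analysis rests on a simple
fact: near the boundary, the control dominates every unknown term.

Conflicting specifications are harder, since two divergent terms may oppose
each other. Conflicts between hard and soft funnels were treated in
\cite{MBD22}, and general time-varying sets without priorities in
\cite{MLBD}. Mehdifar, Bechlioulis and Dimarogonas \cite{MBD} combined these
settings, using one reciprocal barrier for the hard constraints, another for
the soft ones, and a relaxation signal that enlarges the soft set during a
conflict. Their main result \cite[Theorem~1]{MBD} asserts that the state
stays in the hard set and in the enlarged soft set, and that all closed-loop
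signals are bounded.

The only proof of this result known to us is the original one
\cite[Appendix~C]{MBD}. It splits time into three modes according to the
values of two switches, and excludes six divergence scenarios one by one. It
also needs an augmented system of transformed variables and a lemma on the
relaxation signal, and it refers to \cite{MLBD} for the details of the
backstepping stages.

\textbf{Contributions:} We keep the plant class and the controller of
\cite{MBD}, with no restriction on the gains.
\textit{(i) A proof without modes:} we show that the hard barrier $\eps_h$
opposes the soft constraint at most linearly, whatever the switches do,
whereas each barrier protects its own constraint quadratically. Hence
$\eps_h$ and the soft barrier $\eps_s$ cannot leave the rectangle
$\eps_h<N^3$, $\eps_s<N^2$ when $N$ is large.
\textit{(ii) Guarantees:} under the assumptions of \cite{MBD},
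Theorem~\ref{th:main} gives forward invariance for all time and boundedness
on bounded intervals, with $N$ depending on the interval. If two gradient
conditions and the smoothness of the kinematic matrix hold uniformly in time,
it gives boundedness on $[0,\infty)$.
\textit{(iii) A correction:} this uniformity is the only difference from the
statement in \cite{MBD}, whose proof uses it tacitly.
Proposition~\ref{prop:counter} shows that none of the three conditions can be
deleted. Thus the one claim of \cite[Theorem~1]{MBD} that we do not recover,
boundedness on $[0,\infty)$ without uniformity, is false.
\textit{(iv) Degenerate boundaries:} Corollary~\ref{cor:degenerate} lets the
gradient of the hard constraint function vanish on the boundary, provided it
vanishes more slowly than the function itself.

The tools are classical. Bounding two coupled quantities on suitably chosen
scales is the idea behind max-type small-gain arguments \cite{JMW}, which
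have also been developed for barrier functions \cite{LXH}. First-exit
arguments are standard in funnel control \cite{BIR}, and our estimate for the
backstepping stages is that of \cite{BR14,MLBD}, written out in full. Apart
from calculus, we use only Carath\'eodory's existence theorem.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, $\nabla$ is
the gradient in $\bx_1$, and $\star$ stands for $h$ (hard) or $s$ (soft). A
function of time and state is \emph{bounded in $t$} if its norm is at most a
continuous function of the state alone. Solutions are locally absolutely
continuous, and relations involving time derivatives hold almost everywhere.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\dot\bx_i=\bof_i(t,\bar\bx_i)+\bG_i(t,\bar\bx_i)\bx_{i+1},
\qquad 1\le i\le r,\qquad \bx_{r+1}\coloneqq\bu,
\end{equation}
where $\bx_i,\bu\in\R^n$, $\bar\bx_i=(\bx_1,\dots,\bx_i)$ and
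$\bx=\bar\bx_r$. The maps $\bof_i,\bG_i$ are piecewise continuous in $t$ and
locally Lipschitz in the state. The constraints are
$\psi_{\star_j}(t,\bx_1)>0$, $1\le j\le m_\star$, with $\psi_{\star_j}$ of
class $\mathcal C^2$ in $\bx_1$ and $\mathcal C^1$ in $t$. All numbered
assumptions are those of \cite{MBD}, with the same numbers and sign
convention.

\begin{assumption}\label{a:G1}
$\bG_1$ is $\mathcal C^1$ and invertible, and $\bG_1^{-1}$ is bounded in $t$.
\end{assumption}

\begin{assumption}\label{a:dyn}
All $\bof_i$ and $\bG_i$ are bounded in $t$.
\end{assumption}

\begin{assumption}\label{a:pd}
For $2\le i\le r$ there is a constant $\lambda_i>0$ such that
$\bm v^\top\bG_i\bm v\ge\lambda_i\|\bm v\|^2$ for all $\bm v\in\R^n$.
\end{assumption}

\begin{assumption}\label{a:psi}
All $\psi_{\star_j}$ are bounded in $t$.
\end{assumption}

\begin{assumption}\label{a:dpsi}
All $\nabla\psi_{\star_j}$, $\nabla^2\psi_{\star_j}$,
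$\partial_t\psi_{\star_j}$ and $\partial_t\nabla\psi_{\star_j}$ are bounded
in $t$.
\end{assumption}

\textbf{Objective:} We wish to show that the controller recalled below
enforces the hard constraints and the relaxed soft constraints, and to bound
the resulting signals.

\section{Main Results}

We recall the constraint functions and the controller of \cite{MBD}, and then
state Theorem~\ref{th:main} and Corollary~\ref{cor:degenerate}.

\subsection{Consolidated Constraint Functions}

For $\nu>0$, let
\begin{equation}\label{eq:alpha}
\alpha_\star(t,\bx_1)\coloneqq-\frac1\nu\ln\sum_{j=1}^{m_\star}
e^{-\nu\psi_{\star_j}(t,\bx_1)},\qquad
\Omega_\star(t)\coloneqq\{\bx_1\mid\alpha_\star(t,\bx_1)>0\}.
\end{equation}
Since $\alpha_\star\le\min_j\psi_{\star_j}$, all constraints of type $\star$
hold on $\Omega_\star(t)$.

\begin{assumption}\label{a:coercive}
$\min_j\psi_{\star_j}(t,\bx_1)\to-\infty$ as $\|\bx_1\|\to\infty$, uniformly
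in $t$.
\end{assumption}

\begin{assumption}\label{a:nonempty}
Neither $\Omega_h(t)$ nor $\Omega_s(t)$ is ever empty.
\end{assumption}

\begin{assumption}\label{a:init}
$\bx_1(0)\in\Omega_h(0)$.
\end{assumption}

\begin{assumption}\label{a:invex}
For every $t$, all critical points of $\alpha_s(t,\cdot)$ are global
maximizers.
\end{assumption}

\begin{assumption}\label{a:connected}
For every $t$, $\Omega_h(t)$ is connected.
\end{assumption}

\begin{assumption}\label{a:regular}
$\nabla\alpha_h\ne\bm0$ wherever $\alpha_h=0$.
\end{assumption}

Assumption~\ref{a:connected} is listed for comparison and is not used in our
proof.

\subsection{The Controller}\label{sec:controller}

All gains $k_h,k_s,k_\rho,k_i$ and widths $\delta_h,\delta_\gamma$ are
arbitrary positive constants. Let $S$ be the nondecreasing $\mathcal C^1$
switch with $S(v)=0$ for $v\le0$, $S(v)=3v^2-2v^3$ on $[0,1]$, and $S(v)=1$
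for $v\ge1$.

\textbf{Step 1.} Choose a $\mathcal C^1$ function $\rn(t)\le0$ that vanishes
after a finite time and satisfies $\rn(0)<\alpha_s(0,\bx_1(0))$. With $\rho$
denoting the relaxation signal ($\rho_s^{\mathrm r}$ in \cite{MBD}), put
\begin{gather*}
e_s\coloneqq\alpha_s-\rn+\rho,\qquad
\eps_h\coloneqq1/\alpha_h,\qquad \eps_s\coloneqq1/e_s,\\
\gamma\coloneqq\eps_h\nabla\alpha_s^\top\nabla\alpha_h,\qquad
\varphi_h\coloneqq S(1-\alpha_h/\delta_h),\qquad
\varphi_\gamma\coloneqq S(-\gamma/\delta_\gamma).
\end{gather*}
The relaxation law and the first virtual control are
\begin{align}
\dot\rho&=-k_h\varphi_h\eps_h\,\varphi_\gamma\gamma-k_\rho\rho,
\qquad\rho(0)=0,\label{eq:rho}\\
\bs_1&\coloneqq\bG_1^{-1}\big(k_s\eps_s^2\nabla\alpha_s
+k_h\varphi_h\eps_h^2\nabla\alpha_h\big).\label{eq:s1}
\end{align}
The virtual soft set is
$\tilde\Omega_s(t)\coloneqq\{\bx_1\mid\alpha_s(t,\bx_1)>\rn(t)-\rho(t)\}$.

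\textbf{Step $\bm i$ ($\bm{2\le i\le r}$).} Let
$\be_i\coloneqq\bx_i-\bs_{i-1}$. For $1\le j\le n$, let
$\vartheta_{i,j}(t)\coloneqq(\vartheta^0_{i,j}-\vartheta^\infty_{i,j})
e^{-l_{i,j}t}+\vartheta^\infty_{i,j}$, where all parameters are positive and
$\vartheta_{i,j}^0>|e_{i,j}(0)|$. Put
\begin{equation}\label{eq:si}
\hat e_{i,j}\coloneqq\frac{e_{i,j}}{\vartheta_{i,j}},\qquad
\eps_{i,j}\coloneqq\ln\frac{1+\hat e_{i,j}}{1-\hat e_{i,j}},\qquad
\xi_{i,j}\coloneqq\frac{2}{\vartheta_{i,j}(1-\hat e_{i,j}^2)},\qquad
\bs_i\coloneqq-k_i\bm\Xi_i\beps_i,
\end{equation}
where $\bm\Xi_i\coloneqq\mathrm{diag}(\xi_{i,j})$. We also write
$\bm\Theta_i\coloneqq\mathrm{diag}(\vartheta_{i,j})$. The input is
$\bu\coloneqq\bs_r$.

The \emph{closed-loop signals} are $\bx$, $\rho$, $\eps_h$, $\eps_s$, and all
$\beps_i$ and $\bs_i$. Bounds on these imply bounds on every other quantity
defined above.

\subsection{Stability Analysis}

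Assumptions~\ref{a:regular} and~\ref{a:invex}, and the smoothness in
Assumption~\ref{a:G1}, allow the data to degenerate as $t\to\infty$. Their
time-uniform counterparts concern the set
$\mathcal H\coloneqq\{(t,\bx_1)\mid t\ge0,\ \bx_1\in\Omega_h(t)\}$:
\begin{itemize}
\item[$(\mathrm U_h)$] for some $\mu>0$, $\|\nabla\alpha_h\|\ge\mu$ at all
points of $\mathcal H$ where $\alpha_h\le\mu$;
\item[$(\mathrm U_s)$] for some $\mu>0$, $\|\nabla\alpha_s\|\ge\mu$ at all
points of $\mathcal H$ where $\alpha_s\le\mu$;
\item[$(\mathrm U_G)$] if $r\ge2$, the first partial derivatives of $\bG_1$
are bounded on $\mathcal H$.
\end{itemize}
We write (U) for the three conditions together. On a bounded time interval,
(U) follows from the numbered assumptions by compactness, as shown at the
start of \ref{app:proof}. In particular, (U) is automatic when the
constraints and $\bG_1$ are time-invariant or have a common period, however
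the unknown dynamics depend on time.

\begin{theorem}\label{th:main}
Under Assumptions 1--11, every maximal solution of \eqref{eq:sys} with the
controller of Section~\ref{sec:controller} has the following properties.
\begin{itemize}
\item[(a)] It exists on $[0,\infty)$ and satisfies
$\bx_1(t)\in\Omega_h(t)\cap\tilde\Omega_s(t)$ for all $t\ge0$. All
closed-loop signals are bounded on every bounded time interval.
\item[(b)] If \textup{(U)} holds, all closed-loop signals are bounded on
$[0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
See \ref{app:proof}, where both parts are proved at once.
\end{proof}

\begin{remark}
The hard barrier enters $\dot e_s$ through the term
$k_h\varphi_h\eps_h(1-\varphi_\gamma)\gamma$. That this term vanishes when
$\varphi_\gamma=1$ is the design idea of \cite{MBD}, and the original proof
distinguishes cases in order to use it. Our observation is that
$(1-\varphi_\gamma)\gamma\ge-\delta_\gamma$ for every $\gamma$, so there is
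no need to know whether the switch is on. This also covers the situation in
which $\eps_h$ is large but the two gradients are so nearly orthogonal that
$\varphi_\gamma<1$.
\end{remark}

\subsection{From Regular to Degenerate Hard Boundaries}

Relaxing Assumption~\ref{a:regular} is listed as future work in \cite{MBD}. A
rectangle of a different shape allows it to be replaced by
\begin{equation}\label{eq:ratio}
\|\nabla\alpha_h\|/\alpha_h\to\infty\quad\text{as }\alpha_h\to0^+.
\end{equation}

\begin{corollary}\label{cor:degenerate}
Let Assumptions 1--10 hold. If \eqref{eq:ratio} holds uniformly on bounded
subsets of $\mathcal H$, then so does the conclusion of
Theorem~\ref{th:main}(a). If \eqref{eq:ratio} holds uniformly on
$\mathcal H$, and $(\mathrm U_s)$ and $(\mathrm U_G)$ hold, then all
closed-loop signals are bounded on $[0,\infty)$.
\end{corollary}

\begin{proof}
In \ref{app:proof}, Assumption~\ref{a:regular} and $(\mathrm U_h)$ serve only
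to establish \eqref{eq:box}. Use instead the rectangle $\eps_h<N$,
$\eps_s^2<LN$, where $L\coloneqq2k_h\delta_\gamma/(k_s\mu^2)$ and $N$ is
large. On the side $\eps_s^2=LN$, the right-hand side of \eqref{eq:soft} is
at least $k_h\delta_\gamma N-k_\rho-C>0$. On the side $\eps_h=N$, the
right-hand side of \eqref{eq:hard} is at least $\frac12k_hz^2-CLz-C$, where
$z\coloneqq\|\nabla\alpha_h\|/\alpha_h$. By \eqref{eq:ratio}, this is
positive for large $N$. The rest of the proof is unchanged.
\end{proof}

For example, $\alpha_h=(1-\|\bx_1\|^2)^3$ satisfies \eqref{eq:ratio} although
its gradient vanishes on the whole boundary. A cubic degeneracy of this kind
was examined numerically in \cite[Example~4]{MBD}.

\section{Counterexamples}

The proof in \cite{MBD} infers time-independent bounds on the barriers from
the nonvanishing of the gradients, and a bound on $\dot\bs_1$ from the
continuous differentiability of $\bG_1$. We show that these steps cannot be
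justified from Assumptions 1--11 alone. This remains so if one also grants
the uniform feasibility margin mentioned after Assumption~7 in \cite{MBD}.

\begin{proposition}\label{prop:counter}
For each of the three conditions in \textup{(U)}, there is a closed loop with
$n=1$ and $r=2$ that satisfies Assumptions 1--11, the other two conditions,
and $\max\alpha_\star(t,\cdot)\ge1/16$ for all $t$, but whose input is
unbounded.
\end{proposition}

\begin{proof}
Write $y$ for $x_1$, and let
\[
g(t)\coloneqq2+\sin t^2,\qquad
\chi(t,y)\coloneqq e^{-t}+e^{-2t}g(t)\,y+y^3-y^4 .
\]
Take $m_h=m_s=1$, so that $\alpha_\star=\psi_{\star_1}$, and use the
following data.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Omitted condition & $G_1$ & $\alpha_h$ & $\alpha_s$ & $\sigma(t)$\\
\midrule
$(\mathrm U_G)$ & $1/g$ & $1-y^2$ & $1+y-y^2$ & $g$\\
$(\mathrm U_s)$ & $1$ & $1-y^2$ & $\chi$ & $g$\\
$(\mathrm U_h)$ & $1$ & $\chi$ & $1-y^2$ & $S(1-e^{-t}/\delta_h)\,g$\\
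\bottomrule
\end{tabular}
\end{center}
In every row let $f_2=0$, $G_2=1$, $\rn=0$, $x_1(0)=0$ and
$\vartheta(t)=(1+e^{-t})/2$, and let all gains be $1$. The drift $f_1$ is
chosen below.

The coefficients of $\chi$ and their time derivatives are bounded, so $\chi$
meets Assumptions~\ref{a:psi}--\ref{a:coercive}. Also $\chi(0,0)=1$ and
$\chi(t,1/2)>1/16$. The derivative $\partial_y\chi=e^{-2t}g+y^2(3-4y)$ is
positive for $y\le3/4$ and then decreases strictly to $-\infty$. Hence
$\chi(t,\cdot)$ has a single critical point, which is its positive global
maximum, and $\chi$ meets Assumptions~\ref{a:nonempty}--\ref{a:regular} in
either role. The quadratics clearly meet
Assumptions~\ref{a:psi}--\ref{a:regular} too. In each row, the two retained
conditions concern time-invariant data and hold by compactness.

At $x_1=0$ one of the two gradients vanishes, so $\gamma=0$ and $\rho\equiv0$
solves \eqref{eq:rho}. Formula \eqref{eq:s1} then gives $s_1=\sigma(t)$, as
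listed. Let $\hat e$ solve the scalar equation
\[
\vartheta\dot{\hat e}=s_2-\dot\sigma-\dot\vartheta\hat e,\qquad
\hat e(0)=0,\qquad
s_2=-\frac{2}{\vartheta(1-\hat e^2)}\ln\frac{1+\hat e}{1-\hat e}.
\]
It exists in $(-1,1)$ for all time, because $s_2\to\mp\infty$ as
$\hat e\to\pm1$ while the other terms are bounded on bounded time intervals.
Put $x_2\coloneqq\sigma+\vartheta\hat e$ and
$f_1(t)\coloneqq-G_1(t)x_2(t)$. This $f_1$ is a continuous function of time
alone with $|f_1|\le4$, so Assumptions~\ref{a:G1}--\ref{a:pd} hold. By
construction, $(x_1,x_2,\rho)=(0,x_2,0)$ solves the closed loop, with
$u=s_2=\dot x_2$.

Finally, let $t_k\coloneqq\sqrt{(k+1/2)\pi}$, so that $g(t_k)=2+(-1)^k$.
Since $\sigma-g\to0$ and $\vartheta\to1/2$, we have
$|x_2(t_{k+1})-x_2(t_k)|\ge1-o(1)$. But $t_{k+1}-t_k\to0$, so $u=\dot x_2$ is
unbounded.
\end{proof}

\section{Conclusions}

The interaction between the two barriers in the controller of \cite{MBD}
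reduces to two differential inequalities that hold in every switching mode
and admit an invariant rectangle. This proves forward invariance under the
original assumptions, and boundedness on $[0,\infty)$ under their
time-uniform version (U). No part of (U) can simply be deleted, although
$(\mathrm U_h)$ can be weakened to \eqref{eq:ratio}. We have not considered
the variant of the controller with shifting functions
\cite[Corollary~1]{MBD}, or the question of deadlocks.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

By Assumption~\ref{a:coercive}, one closed ball $K$ contains every
$\Omega_h(t)$. By Assumptions~\ref{a:psi} and~\ref{a:dpsi}, all
$\psi_{\star_j}$ and $\nabla\psi_{\star_j}$ are bounded and Lipschitz on
$[0,\infty)\times K$. The same is true of $\alpha_\star$ and
$\nabla\alpha_\star$, which are smooth functions of them. Also,
$\partial_t\alpha_\star$ is bounded there, being a convex combination of the
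$\partial_t\psi_{\star_j}$.

For any finite $\tau$, the conditions (U) hold when restricted to $t\le\tau$.
Indeed, the continuous function
$\max\{\alpha_\star,\|\nabla\alpha_\star\|\}$ is positive on the compact set
$\{(t,\bx_1)\in[0,\tau]\times K\mid\alpha_h\ge0\}$, by
Assumption~\ref{a:regular} for $\star=h$ and by Assumptions~\ref{a:nonempty}
and~\ref{a:invex} for $\star=s$. Any $\mu>0$ below both minima will do. The
derivatives of $\bG_1$ are continuous, hence bounded on the same set.

The closed loop is a differential equation for $(\bx,\rho)$ on the relatively
open set $\mathcal D\subset[0,\infty)\times\R^{nr+1}$ where $\alpha_h>0$,
$e_s>0$ and all $|\hat e_{i,j}|<1$. The initial point lies in $\mathcal D$ by
Assumption~\ref{a:init} and the tuning. The right-hand side is measurable in
$t$, continuous in the state and locally bounded. Under these conditions,
Carath\'eodory's theorem \cite[Section~I.5]{Hale} states that a solution
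starts from each point of $\mathcal D$ and has a maximal extension.

Fix a maximal solution on $[0,\tau_{\max})$ and fix $0<\tau\le\tau_{\max}$,
allowing $\tau=\infty$ only if (U) holds. Then (U) is available for $t<\tau$,
with a common $\mu$. We bound all signals on $[0,\tau)$; below, ``bounded''
and ``Lipschitz'' refer to this interval. With $\be_{r+1}\coloneqq\bm0$, the
dynamics are
\begin{equation}\label{eq:cl}
\dot\bx_i=\bG_i\bs_i+\bof_i+\bG_i\be_{i+1},\qquad1\le i\le r.
\end{equation}
Membership in $\mathcal D$ already gives $\bx_1\in K$ and bounds every
$\be_i$.

\medskip\noindent\textbf{Step 1.}
The switch $\varphi_\gamma\in[0,1]$ equals $0$ for $\gamma\ge0$ and $1$ for
$\gamma\le-\delta_\gamma$. Therefore
\begin{equation}\label{eq:key}
\varphi_\gamma\gamma\le0,\qquad(1-\varphi_\gamma)\gamma\ge-\delta_\gamma .
\end{equation}
The first inequality and \eqref{eq:rho} give $\dot\rho\ge-k_\rho\rho$. Hence
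$\rho\ge0$, and so $\alpha_s\le e_s$.

Write $\bp\coloneqq\nabla\alpha_h$, $\bq\coloneqq\nabla\alpha_s$ and
$\bd_1\coloneqq\bof_1+\bG_1\be_2$; all three are bounded. By \eqref{eq:rho},
\eqref{eq:s1} and \eqref{eq:cl},
\begin{align*}
\dot\alpha_h&=k_h\varphi_h\eps_h^2\|\bp\|^2+k_s\eps_s^2\,\bp^\top\bq
+\bp^\top\bd_1+\partial_t\alpha_h,\\
\dot e_s&=k_s\eps_s^2\|\bq\|^2+k_h\varphi_h\eps_h(1-\varphi_\gamma)\gamma
-k_\rho\rho+\bq^\top\bd_1+\partial_t\alpha_s-\dot\rho^{\mathrm n}.
\end{align*}
The difference $\rho-e_s=\rn-\alpha_s$ is bounded. Using \eqref{eq:key}, we
thus find a constant $C\ge\sup\|\bp\|$ with
\begin{align}
\dot\alpha_h&\ge k_h\varphi_h\eps_h^2\|\bp\|^2-C\eps_s^2\|\bp\|-C,
\label{eq:hard}\\
\dot e_s&\ge k_s\eps_s^2\|\bq\|^2-k_h\delta_\gamma\eps_h-k_\rho e_s-C.
\label{eq:soft}
\end{align}
We claim that, for large $N$,
\begin{equation}\label{eq:box}
\eps_h<N^3\quad\text{and}\quad\eps_s<N^2\qquad\text{on }[0,\tau).
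\end{equation}
Choose $N\ge1$ so large that both bounds hold at $t=0$, that
$N^{-2}\le\min\{\mu,\delta_h/2\}$, and that
\begin{equation}\label{eq:N}
\tfrac12k_h\mu^2N^6>C^2N^4+C,\qquad
k_s\mu^2N^4>k_h\delta_\gamma N^3+k_\rho+C.
\end{equation}
Suppose \eqref{eq:box} first fails at $t^*$. At that time $\eps_h\le N^3$ and
$\eps_s\le N^2$, with at least one equality.
\begin{itemize}
\item If $\alpha_h(t^*)=N^{-3}$, then $\|\bp\|\ge\mu$ and
$\varphi_h\ge\frac12$ at $t^*$. By \eqref{eq:N}, the right-hand side of
\eqref{eq:hard} is positive there.
\item If $e_s(t^*)=N^{-2}$, then $\alpha_s\le e_s\le\mu$ and so
$\|\bq\|\ge\mu$ at $t^*$. By \eqref{eq:N}, the right-hand side of
\eqref{eq:soft} is positive there.
\end{itemize}
Both right-hand sides are continuous in $t$. Hence the function in question,
$\alpha_h$ or $e_s$, is increasing near $t^*$. Yet it is larger before $t^*$
than at $t^*$. This contradiction proves \eqref{eq:box}.

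It follows that $\bs_1$ and $\dot\bx_1$ are bounded. So are $\rho$ and
$\dot\rho$, because \eqref{eq:rho} is now a stable linear equation with a
bounded input. If $r\ge2$, then
$\frac{d}{dt}\bG_1^{-1}=-\bG_1^{-1}\dot\bG_1\bG_1^{-1}$ is bounded by
$(\mathrm U_G)$. Moreover, $\bp,\bq,\alpha_h,e_s$ are Lipschitz in $t$, and
the last two are bounded away from zero. Thus every factor in \eqref{eq:s1}
is bounded and Lipschitz, and $\bs_1$ is Lipschitz.

\medskip\noindent\textbf{Step $\bm i$ ($\bm{2\le i\le r}$).}
Assume that $\bar\bx_{i-1}$ is bounded and that $\bs_{i-1}$ is bounded and
Lipschitz. Then $\bx_i=\bs_{i-1}+\be_i$ is bounded, and so are $\bof_i$ and
$\bG_i$ by Assumption~\ref{a:dyn}. By \eqref{eq:cl},
\begin{equation}\label{eq:ehat}
\bm\Theta_i\dot{\hat\be}_i=\bG_i\bs_i+\bd_i,\qquad
\bd_i\coloneqq\bof_i+\bG_i\be_{i+1}-\dot\bs_{i-1}
-\dot{\bm\Theta}_i\hat\be_i,
\end{equation}
where $\|\bd_i\|\le D_i$ for some constant $D_i$. Since
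$\dot\beps_i=\bm\Xi_i\bm\Theta_i\dot{\hat\be}_i$, Assumption~\ref{a:pd} gives
\[
\frac{k_i}{2}\frac{d}{dt}\|\beps_i\|^2=-\bs_i^\top(\bG_i\bs_i+\bd_i)
\le-\|\bs_i\|\big(\lambda_i\|\bs_i\|-D_i\big).
\]
By \eqref{eq:si}, $\|\bs_i\|\ge c_i\|\beps_i\|$ with
$c_i\coloneqq2k_i/\sup_{t,j}\vartheta_{i,j}(t)$. Hence
$\|\beps_i\|\le\max\{\|\beps_i(0)\|,D_i/(\lambda_ic_i)\}$. Consequently
$\hat\be_i$ stays in a compact subset of $(-1,1)^n$, $\bs_i$ is bounded, and
$\hat\be_i$ is Lipschitz by \eqref{eq:ehat}. Finally, $\bs_i$ is a smooth
function of the Lipschitz signal $(\hat\be_i,\bm\Theta_i)$, which stays in a
compact subset of that function's domain. So $\bs_i$ is Lipschitz, and the
induction is complete. All closed-loop signals are therefore bounded on
$[0,\tau)$.

\medskip\noindent\textbf{Continuation.}
If $\tau_{\max}<\infty$, take $\tau=\tau_{\max}$. By \eqref{eq:rho} and
\eqref{eq:cl}, $(\bx,\rho)$ has a bounded derivative and hence a limit at
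$\tau_{\max}$. The bounds on $\eps_h,\eps_s,\beps_2,\dots,\beps_r$, used in
this order, place the limit point in $\mathcal D$. The solution can then be
continued, contradicting maximality. Thus $\tau_{\max}=\infty$, and
membership in $\mathcal D$ gives
$\bx_1(t)\in\Omega_h(t)\cap\tilde\Omega_s(t)$ for all $t\ge0$. Taking $\tau$
finite and arbitrary proves (a), and taking $\tau=\infty$ proves (b). \qed

\begin{thebibliography}{99}

\bibitem{IRS}
A.~Ilchmann, E.~P. Ryan, C.~J. Sangwin, Tracking with prescribed transient
behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471--493.

\bibitem{BIR}
T.~Berger, A.~Ilchmann, E.~P. Ryan, Funnel control -- a survey,
arXiv:2310.03449.

\bibitem{BR08}
C.~P. Bechlioulis, G.~A. Rovithakis, Robust adaptive control of feedback
linearizable MIMO nonlinear systems with prescribed performance, IEEE Trans.
Automat. Control 53~(9) (2008) 2090--2099.

\bibitem{BR14}
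C.~P. Bechlioulis, G.~A. Rovithakis, A low-complexity global
approximation-free control scheme with prescribed performance for unknown
pure feedback systems, Automatica 50~(4) (2014) 1217--1226.

\bibitem{Ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, P.~Tabuada, Control barrier function based
quadratic programs for safety critical systems, IEEE Trans. Automat. Control
62~(8) (2017) 3861--3876.

\bibitem{Lanza}
L.~Lanza, J.~K\"ohler, D.~Dennst\"adt, T.~Berger, K.~Worthmann, A model-free
approach to control barrier functions for higher-order systems,
arXiv:2606.04790.

\bibitem{MBD22}
F.~Mehdifar, C.~P. Bechlioulis, D.~V. Dimarogonas, Funnel control under hard
and soft output constraints, in: IEEE Conference on Decision and Control,
2022. Extended version: arXiv:2208.02006.

\bibitem{MLBD}
F.~Mehdifar, L.~Lindemann, C.~P. Bechlioulis, D.~V. Dimarogonas,
Low-complexity control for a class of uncertain MIMO nonlinear systems under
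generalized time-varying output constraints, IEEE Trans. Automat. Control
70~(7) (2025) 4270--4285. Extended version: arXiv:2401.03997.

\bibitem{MBD}
F.~Mehdifar, C.~P. Bechlioulis, D.~V. Dimarogonas, Robust closed-form control
for MIMO nonlinear systems under generalized conflicting time-varying hard
and soft constraints (extended version), arXiv:2510.11393.

\bibitem{JMW}
Z.-P. Jiang, I.~M.~Y. Mareels, Y.~Wang, A Lyapunov formulation of the
nonlinear small-gain theorem for interconnected ISS systems, Automatica
32~(8) (1996) 1211--1215.

\bibitem{LXH}
Z.~Lyu, X.~Xu, Y.~Hong, Small-gain theorem for safety verification of
interconnected systems, arXiv:2011.09173.

\bibitem{Hale}
J.~K. Hale, Ordinary Differential Equations, 2nd ed., Krieger, 1980.

\end{thebibliography}

\end{document}
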